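# How many individuals are needed to tell a major gene from polygenes?

Claude

*Autonomous unpublished manuscript*

Normal mixtures are commonly used to decide, from trait values alone, whether a major gene is present and how it acts. We determine the sample size $N$ that this decision requires when the other genes are not replaced by a normal variable. We assume normal noise and an unknown number of unlinked minor loci, each of range at most $\delta$, with bounded total variance. The competing major genes are specified, and their effects are fixed multiples of $\delta$. Let $L=\log(1/\delta)\to\infty$. For unrelated individuals there is a dichotomy. If the two moment generating functions have different zeros in a certain strip, then $\log N$ is asymptotic to an explicit constant times $L^2$. Otherwise $\log N\ge\delta^{-2+o(1)}$. For detecting a gene of range larger than $2\delta$, pedigrees with up to $\delta^{-1/2}$ members leave the order $L^2$ unchanged. In contrast, the exact order is $L^{3/2}$ for full-sib families of unrestricted size, and $L^{1+1/h}$ for selfing designs with a fixed number $h$ of generations.

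**Key words:** Finite mixture distribution, major gene, segregation analysis, minimax testing, cumulants, zeros of generating functions.

## 1 Introduction

Whether a quantitative trait is governed by one large gene or by many small ones is among the oldest questions to which mixture distributions have been applied. A dominant gene produces two components and an additive gene produces three. Roeder (1994) and Wang and Fu (2007) compared these two models for sodium-lithium countertransport data from six kindreds. Wang and Fu also found substantial posterior probability on four components, and left open whether this signals polygenic inheritance. Behind their question lies a more basic one: if other genes contribute, how much data does any method need to draw a conclusion about the major gene?

Classical analyses treat the total effect of the other genes as normal, possibly after a transformation (Morton and MacLean 1974, MacLean et al 1976). Central limit theorems support this as an approximation (Barton, Etheridge and Véber 2017). However, the error of the approximation can be much larger than the signal of the major gene. Models with finitely many polygenes were introduced by Fernando, Stricker and Elston (1994). The power of the various methods has been studied by simulation (Kwon et al 1990, Uimari, Kennedy and Dekkers 1996). We know of no earlier minimax result for an unspecified polygenic background.

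The closest mathematical work concerns sums of independent indicators. Two such sums with many equal moments are close in total variation (Roos 2000, Daskalakis and Papadimitriou 2015), which leads to covers of quasi-polynomial size (see also Diakonikolas, Kane and Stewart 2016). Michelen and Sahasrabudhe (2019) bound the distance to normality through the zeros of the generating function. These results approximate the law of the whole sum. They do not give the cost of identifying one summand, and they do not treat relatives.

In this paper we obtain matching upper and lower bounds for that cost. For a gene that is a fixed factor larger than the polygenes, the cost is not polynomial in the effect size. For unrelated individuals we find the leading constant of its logarithm. We also show that large nested families change the order of the logarithm, while small pedigrees do not.

The model is defined in Section 2. Unrelated individuals are treated in Section 3 and families in Section 4. Section 5 contains a discussion, and all proofs are in the Appendix.

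## 2 A Mixture Model with Polygenic Background

A *locus* has two alleles $A$ and $a$, an allele frequency in $(0,1)$, and three genotypic values. Any degree of dominance is allowed. The *spread* of a locus, or of a bounded random variable, is its largest value minus its smallest. Founders are independent and in Hardy–Weinberg equilibrium, and different loci are independent throughout the pedigree. The trait of an individual is

$$Y=\mu+\delta\Big(X+\sum_{l=1}^k\xi_l\Big)+\sigma Z. \tag{2.1}$$

Here $X$ is the contribution of the major gene or genes, centered in founders, and $\xi_l$ is that of the $l$th minor locus. The errors $Z$ are standard normal, independent of each other and of the genotypes. Thus $Y$ follows a finite normal mixture with equal variances and an unknown number of components.

The nuisance parameter consists of $\mu$, $\sigma$, $k$ and the minor loci. We call it *admissible* if each $\xi_l$ has spread at most 1 and, for every measured individual,

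$$|EY|\le1,\qquad \sigma\le1,\qquad \delta^2\sum_l\operatorname{Var}\xi_l\le1 .$$

We test $H_0:X=X_0$ against $H_1:X=X_1$. Only trait values are observed, and the design is fixed in advance. A test is *reliable* if both error probabilities are at most $1/3$ for every admissible nuisance parameter. For a given class of designs, $N(\delta)$ is the least number of measured individuals for which a reliable test exists. It is infinite if there is none.

Throughout, $L=\log(1/\delta)$ and $\delta$ is sufficiently small. Positive constants $c,C$ may depend on the major genes and on the type of design, and may change from line to line. For comparison, if the background were exactly normal, the sample third cumulant would detect a skewed gene from $O(\delta^{-6})$ individuals.

## 3 Unrelated Individuals

In this section $X_0$ and $X_1$ are any fixed centered variables with finite support. Put $M_i(t)=Ee^{tX_i}$, and let $\mathcal Z$ be the finite set of zeros and poles of $M_1/M_0$ in the strip

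$$S=\{t\in\mathbb C:|\operatorname{Im}t|<\pi\}.$$

**Theorem 1** *Suppose the individuals are unrelated.*

*(a) If $\mathcal Z\ne\emptyset$ and $\rho=\min_{z\in\mathcal Z}|\tanh(z/4)|$, then $0<\rho<1$ and*

$$\log N(\delta)=\frac{4L^2}{\log(1/\rho)}+O(L\log L).$$

*(b) If $\mathcal Z=\emptyset$, then $\log N(\delta)\ge c\,\delta^{-2}L^{-2}$.*

The strip appears because the generating function of a minor locus never vanishes in it. The map $t(w)=2\log\{(1+w)/(1-w)\}$ takes the unit disc conformally onto $S$, with inverse $\tanh(t/4)$. For a variable $W$ with cumulants $\kappa_l(W)$, define

$$\Gamma_m(W)=\text{the coefficient of }w^m\text{ in }\sum_{l=2}^m\kappa_l(W)\,\frac{t(w)^l}{l!}.$$

Like the cumulants, $\Gamma_m$ is additive over independent summands. The bound in (a) is attained by the following procedure.

1. Choosing the order: Find the smallest $m$ with $|\Gamma_m(X_1)-\Gamma_m(X_0)|\ge2000\,m^2\delta^{-2}$.

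2. Estimation: Compute $\Gamma_m$ for the empirical distribution of $Y/\delta$.

3. Decision: Accept the hypothesis $H_i$ for which $\Gamma_m(X_i)$ is nearer to this estimate.

Two examples illustrate the theorem.

**Example 1** Let $X_0=0$, and let $X_1$ be an additive gene with allele frequency $p=1-q$ and effect $\alpha>0$ per allele. The zeros of $M_1$ are those of $(q+pe^{\alpha t})^2$. Case (a) holds exactly when $\alpha>1$, and then

$$\rho^2=\frac{\cosh\{\log(q/p)/(2\alpha)\}-\cos\{\pi/(2\alpha)\}}{\cosh\{\log(q/p)/(2\alpha)\}+\cos\{\pi/(2\alpha)\}}.$$

For $p=1/2$ and $\alpha=2$ this gives $\rho=\sqrt2-1$, so the leading constant is about $4.54$.

**Example 2** Let $X_0$ be a dominant gene with effect $\alpha_0>0$, and let $X_1$ be as above. This is the comparison of two components with three. The zeros of $M_0$ are simple and those of $M_1$ are double, so none cancels completely. Hence case (a) holds exactly when $\max(\alpha_0,\alpha)>1$.

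Polynomial sample sizes return when the major gene exceeds the polygenes by a power of $1/\delta$.

**Theorem 2** *Let $X$ be fixed, centered and nonconstant, with finite support. Let $\varepsilon=\delta^\beta$, where $0<\beta<1$ and $2/(1-\beta)$ is not an integer. Let $r$ be the smallest integer above $2/(1-\beta)$ with $\kappa_r(X)\ne0$. For testing $X_0=0$ against $X_1=(\varepsilon/\delta)X$ with unrelated individuals,*

$$c\,\varepsilon^{-2r}\le N(\delta)\le C\,\varepsilon^{-2r},$$

*where the constants depend on $X$ and $\beta$.*

In particular, for a skewed gene of size $\varepsilon$, the classical order $\varepsilon^{-6}$ holds when $\beta<1/3$. The exponent tends to infinity as $\beta\to1$.

## 4 Family Data

In this section $X_0=0$, and $X_1=X$ is a fixed single locus with spread $\lambda>2$. We first consider independent pedigrees of arbitrary structure. They may be inbred and may contain unmeasured members.

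**Theorem 3** *For designs made of independent pedigrees, each with at most $\delta^{-1/2}$ measured members, $cL^2\le\log N(\delta)\le CL^2$.*

Large families behave differently. A *nested scheme of depth $h$* has finite state sets $\mathcal T_0,\dots,\mathcal T_h$, where $\mathcal T_0$ is a single point and $\mathcal T_h$ is the set of genotypes. For each allele frequency it has transition matrices from $\mathcal T_i$ to $\mathcal T_{i+1}$.

A design for the scheme is any rooted tree whose leaves are all at level $h$. Each locus runs down the tree as a Markov chain, with the states of the children independent given that of their parent. Every leaf is a measured individual. Any other vertex below the root may carry up to two measured individuals, whose genotypes are determined by its states.

Call a state *full* if it can lead to every state of the next level, and *fixed* if it can lead to only one. The scheme is *segregating* if, at the allele frequency of $X$, every level $i<h$ has a full state and every level $1\le i<h$ has a fixed state.

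**Example 3** Full-sib families from unrelated parents form a segregating scheme with $h=2$. The states at level 1 are the mating types. The type $Aa\times Aa$ is full and $AA\times AA$ is fixed.

**Example 4** Unrelated founders followed by $h-1$ generations of self-fertilization form a segregating scheme of depth $h$. The genotype $Aa$ is full and $AA$ is fixed.

**Theorem 4** *For a segregating nested scheme of fixed depth $h\ge2$, with no restriction on the numbers of children,*

$$cL^{1+1/h}\le\log N(\delta)\le CL^{1+1/h}.$$

The test computes $\Gamma_m$ within each sibship. It then takes a cumulant of these values across sibships, and continues in this way up to the root. Statistics of low order with this structure go back to Fisher, Immer and Tedin (1932) and to the sibship variance tests of Fain (1978). The gain here arises because the orders used at different levels multiply in the signal, whereas the logarithm of the cost is only linear in them. The lower bound shows that no other use of the tree improves the exponent.

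## 5 Conclusions and Discussion

We have found how many individuals are needed to test for a major gene when the polygenic background is unspecified. With unrelated individuals and effects of order $\delta$, two genetic hypotheses can be separated at quasi-polynomial cost exactly when their generating functions have different zeros in $S$, counted with multiplicity. The number of mixture components does not determine the cost. Small pedigrees do not change the order of $\log N$, whereas each additional level of large nested families reduces it.

These results are asymptotic and concern the least favorable background, so they do not decide the genetics of a particular data set. We have not treated linkage, epistasis, or families selected by their trait values. The leading constants in Theorems 3 and 4 remain open.

## A Auxiliary Results

Expanding a logarithm after mapping a disc into a zero-free region is the idea of the interpolation method of Barvinok (2016). We need a version proportional to the variance.

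**Lemma 1** *If $\xi$ has spread at most 1 and $m\ge2$, then*

$$|\Gamma_m(\xi)|\le160\,m^2\operatorname{Var}\xi,\qquad|\kappa_m(\xi)|\le18\,m!\operatorname{Var}\xi .$$

*The first bound also holds for normal $\xi$.*

*Proof.* Center $\xi$, so that $|\xi-x|\le1/2$ for some $|x|\le1/2$. For $t\in S$, the number $Ee^{t(\xi-x)}$ has positive real part. Hence $K(t)=\log Ee^{t\xi}$ is holomorphic in $S$, with $|\operatorname{Im}K|<\pi$. Since $|\operatorname{Arg}z|\le\pi|z-1|$ and $|Ee^{t\xi}-1|\le e^{|t|}\operatorname{Var}\xi$, we obtain

$$|\operatorname{Im}K(t)|\le\pi e^{|t|}\operatorname{Var}\xi .$$

This is also true for a centered normal variable. The $m$th Taylor coefficient of a holomorphic function $F$ is at most $2s^{-m}\max_{|w|=s}|\operatorname{Im}F|$ in modulus. Apply this to $K$ with $s=1$. Then apply it to $K(t(w))$ with $s=m/(m+1)$, where $|t(w)|\le2\log(2m+1)$. ∎

The next lemma is an equal-weight quadrature statement; see Kane (2015) for general results of this type. Its proof uses the classical device of adding a polynomial to its reciprocal.

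**Lemma 2** *For real $\gamma_1,\dots,\gamma_r$ there are $n\le(r+1)(1+2\sum|\gamma_j|)$ and $x_l,x_l'\in(-1,1)$, $l\le n$, such that*

$$\sum_{l=1}^n\log\frac{1-2x_lw+w^2}{1-2x_l'w+w^2}=\sum_{j=1}^r\gamma_jw^j+O(w^{r+1}).$$

*Proof.* Let $m=1+\lfloor2\sum|\gamma_j|\rfloor$, and let $F$ be the Taylor polynomial of degree $r$ of $\exp(\sum\gamma_jw^j/m)$. On the unit circle, $|F-1|\le e^{1/2}-1<1$. Put $Q(w)=F(w)+w^{2r+2}F(1/w)$. At $w=e^{i\theta}$,

$$w^{-r-1}Q(w)=2\operatorname{Re}\{e^{-i(r+1)\theta}F(e^{i\theta})\},$$

and this has sign $(-1)^j$ at $\theta=j\pi/(r+1)$. So $Q$ has $r+1$ zeros on the open upper half circle. It is therefore a product of $r+1$ factors $1-2xw+w^2$ with $|x|<1$. The same is true of $1+w^{2r+2}$. Take each factor $m$ times, and note that $Q=F+O(w^{r+1})$. ∎

The following bound uses the familiar Hermite expansion for normal mixtures (see, e.g., Wu and Yang 2020).

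**Lemma 3** *Let $U,U'$ be sums of independent random vectors in $\mathbb R^f$ whose joint cumulants of orders $1,\dots,r$ agree. List the summands of both sums together. Suppose each coordinate of the $l$th summand has spread at most $b_l$, and $f^2\sum b_l^2\le1/2$. If $Z$ is an independent standard normal vector, then*

$$\chi^2(U+Z,U'+Z)\le11\cdot2^{r+1}(r+1)!\,\Big\{\sum_l(2fb_l)^{r+1}\Big\}^2 .$$

*In particular, with $n$ summands in all and every $b_l\le b$,*

$$\chi^2\le11\,n^2\{8(r+1)f^2b^2\}^{r+1}. \tag{A.1}$$

*Proof.* The means agree, so we may center every summand. Let $M,M'$ be the moment generating functions. For $t\in\mathbb C^f$ put

$$u=\|t\|_1/f,\qquad y=\sum_l(2fb_lu)^{r+1}.$$

Hoeffding's lemma gives $|M|,|M'|\le e^{u^2/4}$.

The expansion of the $l$th cumulant generating function into homogeneous terms is majorized by the series of $-\log(2+s-e^s)$ at $s=fb_lu$. This series has nonnegative coefficients and is less than 1 at $s=1/2$. For $s\le1/2$, its terms of degree above $r$ therefore sum to at most $(2s)^{r+1}$. Thus $|\log M-\log M'|\le y$ when $y\le1$. It follows that $|M-M'|\le2ye^{u^2/4}$, and this inequality is trivial when $y>1$.

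Let $p,p',\phi$ be the densities of $U+Z$, $U'+Z$ and $Z$. Let $t$ have independent standard complex normal coordinates. Orthogonality of the Hermite polynomials, and of the monomials $t^\alpha$, gives

$$\int\frac{(p-p')^2}{\phi}=\sum_\alpha\frac{(EU^\alpha-EU'^\alpha)^2}{\alpha!}=E|M(t)-M'(t)|^2 .$$

By convexity,

$$E\,u^{2r+2}e^{u^2/2}\le E\,|t_1|^{2r+2}e^{|t_1|^2/2}=2^{r+2}(r+1)!.$$

Finally, Jensen's inequality gives $p'\ge\phi\exp(-E|U'|^2/2)\ge e^{-1/4}\phi$. ∎

If a sample has at most $N$ independent units, each with divergence at most $1/(4N)$, the total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. In that case no reliable test exists.

**Lemma 4** *Let $B\ge1$. Suppose that for every $l\le m$ the $l$th moments of two laws are at most $B^l$ in modulus and differ by at most $\eta$. Then their cumulants up to order $m$ differ by at most $m^{m+1}B^m\eta$. Moreover, $\Gamma_m$ is a combination of these cumulants with nonnegative coefficients of sum at most $4m$.*

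*Proof.* The cumulant $\kappa_l$ is a sum over set partitions of products of at most $l$ moments of total order $l$. The absolute values of the coefficients sum to at most $l^l$, which gives the first claim. For the second, $t(w)$ has nonnegative coefficients and $e^{t(w)}=1+\sum_{m\ge1}4mw^m$. ∎

**Lemma 5** *(i) If $U$ takes at most three values and has spread above 2, then $Ee^{tU}$ has a zero in $S$.*

*(ii) Let $U$ have spread $A>0$ and variance at least $vA^2$. There are $c,C$ depending only on $v>0$ such that, for every integer $r\ge C$, some $m\in(r,r+C]$ satisfies $|\kappa_m(U)|\ge m!(cA)^m$.*

*Proof.* (i) Consider an exponential sum with $n$ terms whose real exponents have spread $\lambda$. Its number of zeros in $|\operatorname{Im}t|\le y$ differs from $\lambda y/\pi$ by at most $n-1$ (Pólya and Szegő 1972, Part III, Problem 206.2). Take $y$ slightly below $\pi$.

(ii) We may assume $A=1$ and $0\le U\le1$. Since $|Ee^{tU}|\le e^{|t|}$, Jensen's formula allows at most $es$ zeros in $|t|\le s$. Hadamard's factorization gives $\kappa_m=-(m-1)!\sum z^{-m}$ for $m\ge2$, where the sum is over the zeros. If $z_1$ is a zero of least modulus, then

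$$v\le\sum|z|^{-2}\le2e/|z_1|.$$

So $|z_1|\le C$, and the number $n$ of zeros with $|z|\le2|z_1|$ is at most $C$. The other zeros contribute at most $C2^{-m}$ to $\sum(z_1/z)^m$.

Turán's second main theorem (Turán 1984) states that, for complex $\zeta_1,\dots,\zeta_n$ with $\max|\zeta_j|=1$,

$$\max_{r<m\le r+n}\Big|\sum_j\zeta_j^m\Big|\ge\Big\{\frac n{8e(r+n)}\Big\}^n .$$

Apply it to the ratios $z_1/z$ for the $n$ inner zeros. For large $r$, some $m\in(r,r+n]$ then has $|\kappa_m|\ge c\,(m-1)!\,r^{-C}|z_1|^{-m}$, which gives the claim. ∎

## B Proofs of Theorems 1 and 2

Write

$$\log\frac{M_1}{M_0}(t(w))=\sum_j\gamma_jw^j,\qquad\gamma_j=\Gamma_j(X_1)-\Gamma_j(X_0).$$

The derivative $G(w)=\sum j\gamma_jw^{j-1}$ is meromorphic in the unit disc. Its poles are simple and lie exactly at the points $\tanh(z/4)$, $z\in\mathcal Z$.

In case (a), let $w_1,\dots,w_d$ be the poles of modulus $\rho$, with residues $\nu_i\ne0$. For some $\rho_1>\rho$,

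$$j\gamma_j=-\sum_i\nu_iw_i^{-j}+O(\rho_1^{-j}).$$

The Vandermonde matrix of the numbers $\rho/w_i$ is invertible. Hence, for all $j$ and all large $r$,

$$|\gamma_j|\le C\rho^{-j},\qquad\max_{r<j\le r+d}j|\gamma_j|\rho^j\ge c. \tag{B.1}$$

Put $g=\log(1/\rho)$.

**Upper bound in (a).** Apply (B.1) with $r=\lceil(2L+4\log L)/g\rceil$. It shows that the order in Step 1 of the procedure exists and satisfies $m\le2L/g+O(\log L)$. By Lemma 1, under $H_i$,

$$|\Gamma_m(Y/\delta)-\Gamma_m(X_i)|\le320\,m^2\delta^{-2}.$$

So it suffices to estimate $\Gamma_m(Y/\delta)$ to within 1.

A centered minor locus satisfies $Ee^{\pm\delta\xi}\le\exp(\delta^2\operatorname{Var}\xi)$. Hence $Ee^{|Y|}\le C$ and $E|Y|^l\le C\,l!$. By Chebyshev's inequality, the first $m$ sample moments of $Y$ are all accurate to $\eta\le1$, except with probability $Cm(2m)!/(N\eta^2)$. Lemma 4 with $B=Cm$ then bounds the estimation error by $\delta^{-m}e^{O(m\log m)}\eta$. The test is therefore reliable with

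$$\log N=2mL+O(m\log m)\le4L^2/g+O(L\log L).$$

**Lower bounds.** For $|x|<1$, take a dominant locus with values 0 and 1, where the value 1 has probability $(1-x)/2$. Its moment generating function at $t(w)$ is

$$\frac{1-2xw+w^2}{(1-w)^2}.$$

Apply Lemma 2 to $\gamma_1,\dots,\gamma_r$. Use the loci given by the $x_l$ under $H_0$, and those given by the $x_l'$ under $H_1$. The two genetic values then have the same first $r$ cumulants. Set $\sigma=1$, and let $-\mu$ be their common mean. If $n\delta^2$ is below a small constant, both nuisance parameters are admissible and (A.1) gives

$$\chi^2\le C\delta^{-4}(Cr\delta^2)^{r+1}. \tag{B.2}$$

In case (a), take $r=\lfloor(2L-2\log L)/g\rfloor$. Then $n\le C\delta^{-2}/L$ by (B.1), and (B.2) yields $\log N(\delta)\ge4L^2/g-O(L\log L)$.

In case (b), the logarithmic derivative of $M_1/M_0$ has no poles in $S$. It has finitely many simple poles on the boundary, and it is bounded as $\operatorname{Re}t\to\pm\infty$. Since $t'(w)=4/(1-w^2)$, we get $|G(w)|\le C\sum_\zeta|w-\zeta|^{-1}$, with $\zeta$ ranging over a finite subset of the unit circle. Cauchy's formula on $|w|=j/(j+1)$ gives $j|\gamma_j|\le C\log(j+1)$, so $n\le Cr\log^2r$. Take $r=\lfloor c\delta^{-2}L^{-2}\rfloor$ with $c$ small. Then (B.2) is at most $e^{-r/2}$, which completes the proof of Theorem 1. ∎

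**Proof of Theorem 2.** The integer $r$ exists by Lemma 5(ii), and $r\ge3$. By Lemma 1, the minor loci contribute $O(\delta^{r-2})=o(\varepsilon^r)$ to $\kappa_r(Y)$. The major gene contributes $\varepsilon^r\kappa_r(X)$. As above, the sample cumulant has error $O(N^{-1/2})$ with probability at least $2/3$, which gives the upper bound.

For the lower bound, use the preceding construction to match $r-1$ cumulants. Put $s=\lfloor2/(1-\beta)\rfloor$. The cumulants of $X$ of orders strictly between $s$ and $r$ vanish, so $\gamma_j=O((\varepsilon/\delta)^s)$ for $j<r$. Hence $n=O((\varepsilon/\delta)^s)=o(\delta^{-2})$. Lemma 3 gives $\chi^2\le C(\varepsilon^r+n\delta^r)^2\le C\varepsilon^{2r}$. ∎

## C Proof of Theorem 3

The upper bound follows from Theorem 1(a) and Lemma 5(i).

For the lower bound, define the *copy of scale $x$* to be a locus with the allele frequency of $X$ and with the values of $X$ multiplied by $x/\lambda$. It is a minor locus if $|x|\le1$, and the major gene itself has scale $\lambda$.

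Let $T_j$ be the Chebyshev polynomials and put $e_j=T_j-T_j(0)$. Recall that

$$\log(1-2xw+w^2)=-2\sum_{j\ge1}T_j(x)w^j/j,\qquad|e_j(\lambda)|\le2(2\lambda)^j.$$

Put $R=\lfloor L/(2\log(2\lambda))\rfloor$ and apply Lemma 2 to $\gamma_j=-2e_j(\lambda)/j$, $j\le R$. We obtain $n\le CL\delta^{-1/2}$ and scales with

$$\sum_{l\le n}e_j(x_l)=e_j(\lambda)+\sum_{l\le n}e_j(x_l'),\qquad1\le j\le R. \tag{C.1}$$

Take $\mu=0$ and $\sigma=1$. Use independent copies of scales $x_l$ under $H_0$, and of scales $x_l'$ under $H_1$. Both choices are admissible.

In any pedigree, a joint cumulant of order $j$ of the copy of scale $x$ is a constant times $x^j$. For $j\le R$, this power is a linear combination of $e_1,\dots,e_R$. By (C.1), all joint cumulants of the genetic values agree up to order $R$. Now (A.1), with $b=\lambda\delta$ and $f\le\delta^{-1/2}$, bounds the divergence for each pedigree by $Cn^2(CL\delta)^{R+1}\le e^{-cL^2}$. ∎

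## D Proof of Theorem 4

### D.1 Upper bound

Let $r=\lceil C_0L^{1/h}\rceil$, with $C_0$ to be chosen. At level $i<h$ we use an order $m=m_i\in(r,r+C]$ and the functional

$$\Phi_{h-1}=\frac{\Gamma_m}{320\,m^2},\qquad\Phi_i=\frac{\kappa_m}{36\,m!}\quad(i<h-1).$$

For a leaf $v$ put $W_v=Y_v/\delta$. For a vertex $v$ at level $i<h$, consider the conditional law of $W$ at a child, given the states of all loci at $v$. Let $W_v$ be $\Phi_i$ of this law. By additivity,

$$W_v=\varphi_i+\sum_l\psi_{l,i}+\text{constant}.$$

Here $\varphi_i$ and $\psi_{l,i}$ are functions of the states at $v$ of the major gene and of the $l$th minor locus, and $\varphi_i$ is absent under $H_0$. The constant comes from the noise. It occurs only at level $h-1$ and has modulus at most $\delta^{-2}$.

**The minor loci.** Put $\psi_{l,h}=\xi_l$. By Lemma 1 and downward induction,

$$|\psi_{l,i}|\le\tfrac12\operatorname{Var}(\psi_{l,i+1}\mid\text{state at level }i)\le\tfrac18 .$$

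Therefore $\operatorname{Var}\psi_{l,i}\le E|\psi_{l,i}|\le\operatorname{Var}\psi_{l,i+1}$. This gives $\sum_lE|\psi_{l,i}|\le\delta^{-2}$ for all $i<h$.

**The major gene.** Let $A_i=\max|\varphi_i|$. Given a full state at level $h-1$, the law of $X$ has spread $\lambda>2$. By Lemma 5(i) and (B.1), we can choose $m_{h-1}$ so that $A_{h-1}\ge e^{cr}$. Cauchy's estimate gives $A_{h-1}\le e^{Cr}$.

For $1\le i<h$, the function $\varphi_i$ vanishes at a fixed state, so its spread lies between $A_i$ and $2A_i$. Given a full state at level $i-1$, its variance is at least $cA_i^2$. By Lemmas 5(ii) and 1, we can choose $m=m_{i-1}$ so that

$$(cA_i)^m/36\le A_{i-1}\le(2A_i)^m .$$

Thus $\log A_0\ge cr^h$, with $c$ independent of $C_0$. Fix $C_0$ so that $A_0\ge10\delta^{-2}$. All the $A_i$ are then at most $\delta^{-C}$. None of these choices depends on the nuisance parameter.

At the root, $W$ is not random. Its modulus is at most $\delta^{-2}$ under $H_0$ and at least $9\delta^{-2}$ under $H_1$. It remains to estimate it to within 1.

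**Estimation.** Run the same recursion with each conditional law replaced by the empirical law of the children's estimates. The bounds above give $E\exp(\delta^C|W_v|)\le C$. We can therefore choose $B=\delta^{-C'}$ so that $P(|W_v|>B-1)\le e^{-1/\delta}$. Let $H=\delta^{-C_1r}$ with $C_1$ large, so that $E|W_v|^l\le H$ for $l\le2\max m_i$. Put $\eta=H^{-h-1}$.

If level $i$ has $n_i$ vertices, give each of them $\lceil n_iH^{2h+4}\rceil$ children. Since $h$ is fixed, the tree has $H^{O(1)}=\exp\{O(rL)\}$ vertices. By Chebyshev's inequality and a union bound, the following hold with probability tending to one:

- Every $|W_v|$ is at most $B-1$.
- At every vertex of level $i<h$, the first $m_i$ empirical moments of the children's true values $W$ are within $\eta$ of the conditional moments.

On this event, suppose the children's estimates have errors at most $\epsilon\le1$. Their empirical moments are then within $mB^m\epsilon+\eta$ of the conditional moments. By Lemma 4, the parent's error is at most $H\max(\epsilon,\eta)$, provided $C_1$ is large enough. The leaves have no error, so the error at the root is at most $H^h\eta\le1$. Hence $\log N(\delta)\le CL^{1+1/h}$.

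### D.2 Lower bound

Use the two backgrounds of Appendix C. Add to each of them $\lfloor1/(2\delta)\rfloor$ *smoothing loci*. These are copies with the same scales $u_l=\cos\Theta_l$ under both hypotheses, where the $\Theta_l$ are independent and uniform on the circle. Every realization is admissible. It suffices to show that the two laws of the data, averaged over the $u_l$, are close.

A *configuration* at a vertex is the list of states of all loci there. Its *signature of degree $D$* is the vector with coordinates

$$V_{\tau,j}=\sum_{\text{loci in state }\tau}e_j(\text{scale of the locus}),\qquad1\le j\le D.$$

Under $H_1$ the sum includes the major gene. Put

$$r=\lfloor R^{1/h}\rfloor,\qquad D_i=r^{h-i},\qquad\eta=e^{-L^3},\qquad P_a=\sum_ja_je_j\quad(a\in\mathbb R^R).$$

Select a full state at each level $i<h$. Call a configuration at that level *rich* if

$$\sum_l\{1-\cos P_a(u_l)\}\ge\delta^{-1}L^{-4}\min(1,|a|^2)\quad\text{for all }|a|\le2\eta^{-2}, \tag{D.1}$$

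where the sum is over the smoothing loci in the selected state.

**Step 1. A given vertex fails to be rich with probability at most $\exp(-\delta^{-1/2})$.**

For $a\neq0$ let $F(\theta)=P_a(\cos\theta)$ and $A=\max|F'|\ge|a|/\sqrt2$. Bernstein's inequality gives $|F''|\le RA$. Hence $|F'|\ge A/2$ on an interval of length $1/R$, and $F$ maps this interval monotonically onto an interval $J$ of length at least $A/(2R)$. Consequently

$$E\{1-\cos P_a(u_l)\}\ge\frac1{2\pi A}\int_J(1-\cos s)\,ds\ge cR^{-3}\min(1,|a|^2).$$

The states are independent of the scales, and the selected state has probability at least $c$. So the sum in (D.1) has mean at least $c\delta^{-1}L^{-3}\min(1,|a|^2)$. For $|a|\ge1/R$, Chernoff's bound shows that it falls below half its mean with probability at most $\exp(-c\delta^{-1}L^{-5})$.

The set $1/R\le|a|\le2\eta^{-2}$ has a $\delta^2$-net with $\exp\{O(L^4)\}$ points. Moving $a$ by $\delta^2$ changes the sum by at most 1. A union bound proves (D.1) on this set, with $cL^{-3}$ in place of $L^{-4}$. For $|a|\le1/R$ we have $|P_a|\le1$ on $[-1,1]$, so $P_a^2/3\le1-\cos P_a\le P_a^2/2$. This case follows from $|a|=1/R$ by homogeneity.

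**Step 2. Coupling at one child.**

Fix the scales, and take one rich configuration at level $i$ for each hypothesis. Suppose their signatures of degree $D_i$ are within $i\eta$ in $\ell^1$. Let $V,V'$ be the signatures of degree $D=D_{i+1}$ at a child. We claim that the child's configurations can be coupled so that

$$P\{\|V-V'\|_1>(i+1)\eta\}\le\delta^{r/5}. \tag{D.2}$$

The argument is a local limit comparison in which (D.1) plays the role of Cramér's condition (compare Bhattacharya and Rao 1976).

The transition matrix is an $\ell^1$ contraction, so $\|EV-EV'\|_1\le i\eta$. The centered vectors $V-EV$ and $V'-EV'$ lie in the subspace

$$\Lambda=\Big\{\omega=(\omega_\tau)_{\tau\in\mathcal T_{i+1}}:\ \omega_\tau\in\mathbb R^D,\ \sum_\tau\omega_\tau=0\Big\}.$$

Its dimension satisfies $d\le CD\le CL^{1-1/h}$. Let $\psi,\psi'$ be the characteristic functions of the centered vectors on $\Lambda$. A locus of scale $x$ contributes $P_{\omega_\tau}(x)$ to $\langle\omega,V\rangle$, where $\tau$ is its random state at the child. Put $\omega_0=\delta^{1/2}L^5$.

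*High frequencies.* Every $\omega\in\Lambda$ has two blocks whose difference $a=\omega_\tau-\omega_{\tau'}$ satisfies $c|\omega|\le|a|\le2|\omega|$. A smoothing locus in the full state can move to both $\tau$ and $\tau'$. Its factor in $|\psi(\omega)|^2$ is therefore at most $1-c\{1-\cos P_a(u_l)\}$, and likewise for $\psi'$. By (D.1),

$$|\psi(\omega)|,\ |\psi'(\omega)|\le e^{-cL^6},\qquad\omega_0\le|\omega|\le\eta^{-2}. \tag{D.3}$$

*Low frequencies.* Let $|\omega|\le\omega_0$. Since $D=o(L)$, the contribution of any locus, including the major gene, has modulus at most $2D(2\lambda)^D\omega_0\le\delta^{1/3}$. Expand the logarithm of its centered characteristic function in cumulants. By Lemma 1, the term of order $m$ has modulus at most $5(2\delta^{1/3})^m$.

The terms of orders $2,\dots,r$ form a polynomial in the scale $x$, which depends only on $\omega$ and on the state at the parent. This polynomial has degree at most $rD=D_i$, vanishes at 0, and is bounded by 1 on $[-1,1]$. Its coefficients in the basis $e_j$ are Chebyshev coefficients, so they have modulus at most 2. Summed over the loci, these terms therefore differ between the two hypotheses by at most $2h\eta$.

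The terms of higher order total at most $C\delta^{-1}(2\delta^{1/3})^{r+1}$. Since $r\to\infty$, we conclude that

$$|\psi(\omega)-\psi'(\omega)|\le\delta^{r/4},\qquad|\omega|\le\omega_0. \tag{D.4}$$

*Inversion.* Add $\eta^{3/2}G$ and $\eta^{3/2}G'$ to the centered vectors, where $G,G'$ are standard normal on $\Lambda$ and independent of them. This multiplies the characteristic functions by $\exp(-\eta^3|\omega|^2/2)$. The integral of this factor over $|\omega|>\eta^{-2}$ is at most $(4\pi/\eta^3)^{d/2}e^{-1/(4\eta)}$. The ball $|\omega|\le\eta^{-2}$ has volume $\exp\{O(L^4)\}$. By Fourier inversion, (D.3) and (D.4), the two smoothed densities differ everywhere by at most

$$(2\omega_0)^d\delta^{r/4}+e^{-L^5}.$$

In any unit direction, each of the at most $1/\delta$ minor loci contributes at most $2\sqrt D$ in modulus, and the major gene contributes at most $\delta^{-o(1)}$. By Hoeffding's inequality, each smoothed vector lies in a fixed centered cube of half-side $\delta^{-1/2}L^3$, except with probability $e^{-L^4}$. Since $d\log L=o(L)$, their total variation distance is at most

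$$(4L^8)^d\delta^{r/4}+3e^{-L^4}\le\tfrac12\delta^{r/5}.$$

Couple the smoothed vectors maximally, and extend the coupling to the configurations and to $G,G'$ by their conditional laws. When the smoothed vectors agree,

$$V-V'=EV-EV'+\eta^{3/2}(G'-G).$$

By Markov's inequality, the last term exceeds $\eta$ in $\ell^1$ with probability at most $CD\eta^{1/2}\le\frac12\delta^{r/5}$. This proves (D.2).

**Step 3. Coupling the whole tree.**

By (C.1), the signatures of degree $D_0\le R$ agree at the root. Proceed downward. At a vertex where the assumptions of Step 2 hold, use its coupling independently for each child. At any other vertex, run the two chains independently. Each marginal process then has the correct law.

A design with $N$ measured individuals has at most $hN+1$ vertices. By Steps 1 and 2, except with probability $CN\delta^{r/5}$, the signatures of degree 1 are within $h\eta$ at every vertex.

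Since $e_1(x)=x$, the genetic value of an individual is $\delta\lambda^{-1}\sum_\tau X(\tau)V_{\tau,1}$. Here $X(\tau)$ is the value of $X$ at the genotype that the state $\tau$ gives this individual, and $|X(\tau)|\le\lambda$. Corresponding genetic values therefore differ by at most $h\eta$. Their normal errors can be coupled so that all trait values agree, except with probability $Nh\eta$.

The total variation distance between the two laws of the data is thus at most $CN\delta^{r/5}$. A reliable test requires it to be at least $1/3$. Hence $\log N(\delta)\ge rL/5-C\ge cL^{1+1/h}$. ∎
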